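# Subsystem-Wise Rank Conditions for a Descriptor NDS: A Short Proof without Kronecker's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou characterized regularity of a well-posed networked dynamic system (NDS) with descriptor subsystems, and complete controllability/observability of a regular one, by rank conditions. Their coefficients are computed one subsystem at a time, and they are affine in the subsystem connections. They are also affine in the parameter matrices when these enter through well-posed generalized linear fractional transformations (GLFTs). The original derivation rests on the Kronecker canonical form (KCF) of each subsystem. This paper gives a shorter proof under the same assumptions. The equations of each subsystem are solved at a fixed frequency, and the solution is substituted into the connection equation. The only further tool is Euclid's algorithm. The argument works for any bases of the local null spaces, and the KCF based statements are recovered as one choice of bases.

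**Index Terms:** controllability, descriptor system, generalized LFT, networked dynamic system, observability, polynomial basis, regularity.

## I. Introduction

The usual rank tests for controllability and observability can be applied to a network once its connections have been eliminated. This elimination inverts a matrix whose size grows with the network, and it obscures the role of each subsystem. Tests in which subsystem data and connections remain separate are therefore preferable.

For state space subsystems, [2] gave such a test in terms of transmission zeros, under a full normal rank assumption that was relaxed in [3]. Heterogeneous networks were also studied in [7], through strict system equivalence, and in [8]. Linear fractional parameter dependence was treated in [4] for structural controllability. In [5], the Kronecker canonical form (KCF) was used to obtain conditions that are affine in parameters and connections, with no normal rank assumption.

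Zhou [1] extended this approach to a networked dynamic system (NDS) whose descriptor subsystems are parametrized by the generalized linear fractional transformations (GLFTs) of [9]. The main result there is Theorem 3, together with its parametric form, Theorem 5. It reduces the column rank test on the network pencil to tests on matrices $X-\Phi Y$. Here $\Phi$ describes the connections, while $X$ and $Y$ are block diagonal and computed locally.

The proof in [1] has several stages. It restricts the network pencil to the null space of the output matrix, puts each subsystem into KCF, and carries these transformations through the network pencil. It then deletes blocks by repeated use of a rank lemma, and restricts to a null space a second time.

This paper proves the same results with a single restriction, taken with respect to all the equations of a subsystem at once. The resulting identity is independent of the bases used, and the main theorem follows from it by extending an independent set to a basis. Kronecker's classification theorem, the transformation of the network pencil and the deletion lemma are not needed. The polynomial matrices in the test come from Euclid's algorithm. KCF blocks appear only in Lemma 3, which checks that the matrices named in [1] are among those allowed here. The same substitution covers the point at infinity, regularity and the parametric case.

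The criteria themselves are due to [1], and the tools are known. Restriction to a null space is Lemma 4 of [1], where its pointwise use is also sketched for regularity and for the condition at infinity. It is used in [4] and [6] as well. The eliminations of the internal inputs and of the auxiliary GLFT variables follow [1] and [2]. Polynomial null space bases with full rank everywhere are classical [11], [12], and correspond to the observable image representations of behavioral theory [13]. The contribution here is the shorter route to the criteria.

Section II presents the model and two standard facts. Section III treats known subsystem matrices, and Section IV treats GLFT parametrized ones. An example is worked out in Section V, and Section VI concludes. The theorems and corollaries are proved in the appendix.

The symbols $\mathbf{diag}$ and $\mathbf{col}$ denote block diagonal and vertical stacking, over $i=1,\dots,N$ when the subsystem index is free. The dimension of the complex null space $\mathbf{null}(M)$ is written $\nu(M)$, and $M^\perp$ is any matrix whose columns form a basis of this space. A matrix is of full column rank (FCR) if $\nu(M)=0$. Matrices without columns are allowed and are of FCR. The normal rank of a matrix valued polynomial (MVP) is its largest rank over $\mathbb C$, and FNCR means full normal column rank. Finally, $\bar{\mathbb C}=\mathbb C\cup\{\infty\}$.

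## II. System Description and Some Preliminaries

The model is that of [1]. The NDS $\Sigma$ has $N$ subsystems

$$
\begin{bmatrix}E(i)\,\delta x_i\\ z_i\\ y_i\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&A_{xv}(i)&B_x(i)\\ A_{zx}(i)&A_{zv}(i)&B_z(i)\\ C_x(i)&C_v(i)&D_u(i)\end{bmatrix}
\begin{bmatrix}x_i\\ v_i\\ u_i\end{bmatrix},\tag{1}
$$

connected by

$$
v=\Phi z,\qquad v=\mathbf{col}\{v_i\},\quad z=\mathbf{col}\{z_i\}.\tag{2}
$$

All matrices are real, and $\delta$ is differentiation or the forward shift. The state is $x_i$, the external signals are $u_i,y_i$, and the internal signals are $v_i,z_i$. A matrix written without the index $i$ is the block diagonal matrix of the indexed ones, for example $E=\mathbf{diag}\{E(i)\}$. The dimension of $x=\mathbf{col}\{x_i\}$ is $M_x$.

The NDS is *well-posed* if $I-\Phi A_{zv}$ is invertible. It is then the descriptor system $E\,\delta x=Ax+Bu$, $y=Cx+Du$, where

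$$
\begin{bmatrix}A&B\\ C&D\end{bmatrix}=
\begin{bmatrix}A_{xx}&B_x\\ C_x&D_u\end{bmatrix}+
\begin{bmatrix}A_{xv}\\ C_v\end{bmatrix}(I-\Phi A_{zv})^{-1}\Phi\begin{bmatrix}A_{zx}&B_z\end{bmatrix}.\tag{3}
$$

It is *regular* if $E$ is square and $\det(\lambda E-A)\not\equiv0$.

In the system pencils below, $\lambda$ occurs only in the rows that come from the state equations. The *value at $\lambda=\infty$* is obtained by replacing these rows with their coefficient of $\lambda$ and keeping the other rows. For example, $\mathbf{col}\{\lambda E-A,\,-C\}$ becomes $\mathbf{col}\{E,\,-C\}$.

The following textbook test [10] is used only in Corollary 1, to express rank conditions as system properties.

**Lemma 1.** A regular descriptor system $(E,A,B,C)$ is completely observable exactly when $\mathbf{col}\{\lambda E-A,\,-C\}$ is of FCR at every $\lambda\in\bar{\mathbb C}$. It is completely controllable exactly when the same holds with $(E^T,A^T,B^T)$ in place of $(E,A,C)$.

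Let $R(\lambda)$ be a real MVP with $n$ columns and normal rank $r$, and put

$$
\Lambda(R)=\{\lambda\in\mathbb C:\ \operatorname{rank}R(\lambda)<r\}.
$$

This set is finite, since it lies in the root set of a nonzero $r\times r$ minor. Call a real $n\times(n-r)$ MVP $Q(\lambda)$ a *kernel MVP* of $R$ if $RQ\equiv0$ and $Q(\lambda)$ is of FCR at every $\lambda\in\mathbb C$. Counting dimensions shows that

$$
\text{the columns of }Q(\lambda)\text{ form a basis of }\mathbf{null}(R(\lambda))\text{ for }\lambda\in\mathbb C\setminus\Lambda(R).\tag{4}
$$

**Lemma 2.** Every real MVP has a kernel MVP.

**Proof.** This is the classical column reduction [11]. Apply Euclid's algorithm to the entries of the first nonzero row of $R$, by interchanging columns and adding polynomial multiples of one column to another. That row becomes $[\,g\ \ 0\ \cdots\ 0\,]$ with $g\not\equiv0$. Set the first column aside and repeat on the others until no nonzero column remains.

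The result is $RU=[\,\hat R\ \ 0\,]$, where $U$ is a real MVP with $\det U=\pm1$. The first nonzero entries of the columns of $\hat R$ lie in distinct rows. Hence $\hat R$ is of FNCR and has $r$ columns. The last $n-r$ columns of $U$ form a kernel MVP. $\Diamond$

## III. Controllability/Observability of the NDS

Define the network pencil

$$
\Xi(\lambda)=\begin{bmatrix}\lambda E-A_{xx}&-A_{xv}\\ -C_x&-C_v\\ -\Phi A_{zx}&I-\Phi A_{zv}\end{bmatrix},\tag{5}
$$

and, for each subsystem,

$$
R_i(\lambda)=\begin{bmatrix}\lambda E(i)-A_{xx}(i)&-A_{xv}(i)\\ -C_x(i)&-C_v(i)\end{bmatrix},\qquad
\begin{aligned}S_i&=[\,0\ \ I\,],\\ T_i&=[\,A_{zx}(i)\ \ A_{zv}(i)\,].\end{aligned}\tag{6}
$$

When $u_i=0$, the matrices $S_i$ and $T_i$ map $\mathbf{col}\{x_i,v_i\}$ to $v_i$ and $z_i$ respectively.

At each $\lambda\in\bar{\mathbb C}$, choose any basis matrix $W_i(\lambda)=R_i(\lambda)^\perp$. Choose also any kernel MVP $Q_i$ of $R_i$. Put $\Lambda=\bigcup_i\Lambda(R_i)$ and

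$$
\begin{aligned}
X(\lambda)&=\mathbf{diag}\{S_iW_i(\lambda)\},& Y(\lambda)&=\mathbf{diag}\{T_iW_i(\lambda)\},\\
\Omega(\lambda)&=\mathbf{diag}\{S_iQ_i(\lambda)\},& \Gamma(\lambda)&=\mathbf{diag}\{T_iQ_i(\lambda)\}.
\end{aligned}\tag{7}
$$

The finite set $\Lambda$ and these four matrices are computed one subsystem at a time, and none of them depends on $\Phi$. The main result follows. It requires neither well-posedness nor regularity.

**Theorem 1.** For every $\Phi$ and every choice of the $W_i$ and $Q_i$ above, the following hold.

(a) $\nu(\Xi(\lambda))=\nu\big(X(\lambda)-\Phi Y(\lambda)\big)$ at every $\lambda\in\bar{\mathbb C}$.

(b) $\Xi(\lambda)$ is of FCR at every $\lambda\in\mathbb C$ if and only if

- **(C1)** $X(\lambda)-\Phi Y(\lambda)$ is of FCR at every $\lambda\in\Lambda$, and
- **(C2)** $\Omega(\lambda)-\Phi\Gamma(\lambda)$ is of FCR at every $\lambda\in\mathbb C$.

Theorem 3 of [1] is statement (b) for particular matrices, which are recalled next. Write a local pencil as $R(\lambda)=\mathbf{col}\{R'(\lambda),R''\}$, where $R''$ consists of the constant output rows, and let $Z=(R'')^\perp$ be real. The statement in [1] starts from a decomposition

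$$
R'(\lambda)Z=U\,\Psi(\lambda)\,V,\qquad \Psi=\mathbf{diag}\{\mathcal H,\ \mathcal L,\ \mathcal F\},\tag{8}
$$

with constant real invertible $U,V$ and the following blocks.

- $\mathcal H(\lambda)$ is square with $\det\mathcal H\not\equiv0$. It collects the blocks called $H$ and $K$ in [1].
- $\mathcal L=\mathbf{diag}\{L_{m_j}|_{j=1}^{\zeta}\}$. Here $L_m(\lambda)$, $m\ge0$, is $m\times(m+1)$, with $\lambda$ on the diagonal and $1$ on the superdiagonal.
- $\mathcal F$ is block diagonal with blocks $L_m^T$ and $N_m$. Here $N_m(\lambda)$ is $m\times m$, with $1$ on the diagonal and $\lambda$ on the superdiagonal.

From these data, [1] forms

$$
\bar N(\lambda)=V^{-1}\begin{bmatrix}\mathbf{diag}\{\mathcal H(\lambda),\mathcal L(\lambda)\}^\perp\\ 0\end{bmatrix},\qquad
\Upsilon(\lambda)=V^{-1}\begin{bmatrix}0\\ \mathbf{diag}\big\{\mathbf{col}\{1,\lambda,\dots,\lambda^{m_j}\}|_{j=1}^{\zeta}\big\}\\ 0\end{bmatrix}.
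$$

For each subsystem, it uses $Z\bar N$ and $Z\Upsilon$ in place of $W_i$ and $Q_i$ in (7), and the roots of $\det\mathcal H$ in place of $\Lambda(R_i)$.

**Lemma 3.** Suppose that (8) holds. Then $Z\bar N(\lambda)$ is a basis matrix of $\mathbf{null}(R(\lambda))$ at every $\lambda\in\mathbb C$, the set $\Lambda(R)$ consists of the roots of $\det\mathcal H$, and $Z\Upsilon(-\lambda)$ is a kernel MVP of $R$. In particular, $R$ is of FNCR exactly when $\zeta=0$.

**Proof.** The injective map $ZV^{-1}$ sends $\mathbf{null}(\Psi(\lambda))$ onto $\mathbf{null}(R(\lambda))$. The block $\mathcal F$ has no nonzero null vector, because $\det N_m=1$ and the last $m$ rows of $L_m^T$ form $N_m$. This proves the first claim.

The equation $L_m(\lambda)c=0$ says $c_{k+1}=-\lambda c_k$. Its solutions are the multiples of $\mathbf{col}\{1,-\lambda,\dots,(-\lambda)^m\}$. Thus the $\zeta$ columns of $Z\Upsilon(-\lambda)$ are independent null vectors of $R(\lambda)$, and $\nu(R(\lambda))=\zeta+\nu(\mathcal H(\lambda))$. The other claims follow. $\Diamond$

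Condition (C2) ranges over all of $\mathbb C$, so it is unchanged when $\lambda$ is replaced by $-\lambda$. Theorem 1(b) therefore contains Theorem 3 of [1] exactly as stated there.

The next corollary gives the consequences for the NDS. It includes Theorems 1 and 2 and Corollary 1 of [1].

**Corollary 1.** Assume that $\Sigma$ is well-posed and $E$ is square.

(i) Delete the output rows from (5) and (6), and form $X,Y$ accordingly. Fix any $M_x+1$ distinct complex numbers. Then $\Sigma$ is regular if and only if the resulting $\Xi(\lambda)$, or equivalently $X(\lambda)-\Phi Y(\lambda)$, is of FCR at one of them at least.

(ii) A regular $\Sigma$ is completely observable if and only if the pencil (5) is of FCR on $\bar{\mathbb C}$. Equivalently, (C1) and (C2) hold and $X(\infty)-\Phi Y(\infty)$ is of FCR.

(iii) A regular $\Sigma$ is completely controllable if and only if the conditions in (ii) hold after the replacement

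$$
(E,A_{xx},A_{xv},A_{zx},A_{zv},C_x,C_v,\Phi)\ \to\ (E^T,A_{xx}^T,A_{zx}^T,A_{xv}^T,A_{zv}^T,B_x^T,B_z^T,\Phi^T).\tag{9}
$$

## IV. Dependence of Observability on Subsystem Parameters

Let the matrices of subsystem $i$ depend on parameter matrices $P_1(i)$ and $P_2(i)$ through GLFTs. With the argument $(i)$ suppressed, this means

$$
\begin{bmatrix}E\\ A_{xx}\\ C_x\\ A_{zx}\end{bmatrix}=
\begin{bmatrix}E^{[0]}\\ A_{xx}^{[0]}\\ C_x^{[0]}\\ A_{zx}^{[0]}\end{bmatrix}+
\begin{bmatrix}F_1\\ F_2\\ F_3\\ F_4\end{bmatrix}\Delta_1,\qquad
\begin{bmatrix}A_{xv}\\ C_v\\ A_{zv}\end{bmatrix}=
\begin{bmatrix}A_{xv}^{[0]}\\ C_v^{[0]}\\ A_{zv}^{[0]}\end{bmatrix}+
\begin{bmatrix}J_1\\ J_2\\ J_3\end{bmatrix}\Delta_2,\tag{10}
$$

where $\Delta_k=(M_k-P_kH_k)^{-1}P_kG_k$. The subsystem is *well-posed* when both inverses exist.

In [1], the matrices $M_1,H_1,G_1,M_2,H_2,G_2$ are called $M,H,G,N,S,K$. The labels $F_3,F_4$ are interchanged there between the model and the theorems, and so are $J_2,J_3$. Equation (10) follows the labeling in the theorems.

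With the same suppression on the right-hand sides, define the parameter-free matrices

$$
R_i^{[0]}(\lambda)=\begin{bmatrix}\lambda E^{[0]}-A_{xx}^{[0]}&\lambda F_1-F_2&-A_{xv}^{[0]}&-J_1\\ -C_x^{[0]}&-F_3&-C_v^{[0]}&-J_2\end{bmatrix},
$$

$$
\begin{aligned}
S_{1i}&=[\,0\ \ M_1\ \ 0\ \ 0\,],& T_{1i}&=[\,G_1\ \ H_1\ \ 0\ \ 0\,],\\
S_{2i}&=[\,0\ \ 0\ \ 0\ \ M_2\,],& T_{2i}&=[\,0\ \ 0\ \ G_2\ \ H_2\,],\\
S_{3i}&=[\,0\ \ 0\ \ I\ \ 0\,],& T_{3i}&=[\,A_{zx}^{[0]}\ \ F_4\ \ A_{zv}^{[0]}\ \ J_3\,].
\end{aligned}
$$

From here on, $P_k=\mathbf{diag}\{P_k(i)\}$ for $k=1,2$, and $P_3=\Phi$. Up to the order of rows and columns, the enlarged pencil of [1] is

$$
\Xi_p(\lambda)=\begin{bmatrix}\mathbf{diag}\{R_i^{[0]}(\lambda)\}\\ \mathbf{col}\big\{\big(\mathbf{diag}\{S_{ki}\}-P_k\,\mathbf{diag}\{T_{ki}\}\big)\big|_{k=1}^3\big\}\end{bmatrix}.\tag{11}
$$

Choose any basis matrices $W_i^{[0]}(\lambda)=R_i^{[0]}(\lambda)^\perp$, and put

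$$
X_k(\lambda)=\mathbf{diag}\{S_{ki}W_i^{[0]}(\lambda)\},\qquad Y_k(\lambda)=\mathbf{diag}\{T_{ki}W_i^{[0]}(\lambda)\}.
$$

Let $\Lambda^{[0]}$ be the set of $\lambda\in\mathbb C$ at which some $R_i^{[0]}(\lambda)$ is not of FCR. This set is either finite or all of $\mathbb C$.

**Theorem 2.** Assume that every subsystem has the form (10) and is well-posed. Define

$$
\Pi(\lambda)=\begin{bmatrix}X_1(\lambda)-P_1Y_1(\lambda)\\ X_2(\lambda)-P_2Y_2(\lambda)\\ X_3(\lambda)-\Phi Y_3(\lambda)\end{bmatrix}.\tag{12}
$$

Then $\nu(\Xi(\lambda))=\nu(\Xi_p(\lambda))=\nu(\Pi(\lambda))$ at every $\lambda\in\bar{\mathbb C}$. In particular, each of $\Xi$ and $\Xi_p$ is of FCR on $\mathbb C$ if and only if $\Pi$ is of FCR on $\Lambda^{[0]}$.

The first equality contains Theorem 4 of [1]. To obtain Theorem 5 of [1], apply Lemma 3 to $R_i^{[0]}$. It allows the choice $W_i^{[0]}=Z\bar N$ made there. It also identifies $\Lambda^{[0]}$ with the set used there, namely the set on which some $\mathbf{diag}\{\mathcal H,\mathcal L\}$ is not of FCR.

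Theorem 2 covers $\lambda=\infty$ and systems without outputs. Hence $\Pi$ can replace $\Xi$ in Corollary 1(i) and (ii). The same is true for (iii) when the transposed subsystems are well-posed and have the form (10).

If every $R_i$ is of FNCR, the matrices $Q_i$ have no columns and (C2) is void. This situation can be recognized locally.

**Corollary 2.** Under the assumptions of Theorem 2, let $\Lambda_o$ be a set of at least $M_x+1$ complex numbers. All the $R_i$ are of FNCR if and only if there is a $\lambda\in\Lambda_o$ at which

$$
\begin{bmatrix}S_{1i}-P_1(i)T_{1i}\\ S_{2i}-P_2(i)T_{2i}\end{bmatrix}W_i^{[0]}(\lambda)\tag{13}
$$

is of FCR for every $i$. This holds whenever all the $R_i^{[0]}$ are of FNCR.

By the last claim of Lemma 3, this contains Corollary 2 of [1], which uses $M_x+\dim v+1$ test points.

## V. A Numerical Example

Consider two scalar subsystems, of which only the second is measured:

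$$
\delta x_1=v_1,\quad z_1=x_1;\qquad e\,\delta x_2=v_2,\quad z_2=x_2,\quad y_2=v_2-x_2.
$$

Here $e\in\{0,1\}$, and $\Phi=[\phi_{jk}]$ is any real $2\times2$ matrix. The NDS is well-posed because $A_{zv}=0$. Its local pencils are

$$
R_1(\lambda)=[\,\lambda\ \ {-1}\,],\qquad R_2(\lambda)=\begin{bmatrix}e\lambda&-1\\ 1&-1\end{bmatrix}.
$$

One may take $Q_1=\mathbf{col}\{1,\lambda\}$, while $Q_2$ has no columns. Thus $\Omega-\Phi\Gamma=\mathbf{col}\{\lambda-\phi_{11},\,-\phi_{21}\}$, and (C2) says $\phi_{21}\ne0$.

For $e=1$, one has $\Lambda=\{1\}$ and $W_1(1)=W_2(1)=\mathbf{col}\{1,1\}$. Condition (C1) says $\det(I-\Phi)\neq0$, and the condition at infinity always holds. Neither of (C1) and (C2) implies the other. As a check, the lumped system has $A=\Phi$ and $C=[\,0\ \ 1\,](\Phi-I)$, so its observability matrix has determinant $-\phi_{21}\det(\Phi-I)$.

For $e=0$, the set $\Lambda$ is empty. With $W_1(\infty)=\mathbf{col}\{0,1\}$ and $W_2(\infty)=\mathbf{col}\{1,1\}$,

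$$
X(\infty)-\Phi Y(\infty)=\begin{bmatrix}1&-\phi_{12}\\ 0&1-\phi_{22}\end{bmatrix}.
$$

If this NDS is regular, it is therefore completely observable exactly when $\phi_{21}\ne0$ and $\phi_{22}\ne1$.

## VI. Concluding Remarks

The rank conditions of [1] say that no nonzero collection of local null vectors satisfies the connection equation. Proving them in this form takes one substitution and one basis extension, and Euclid's algorithm supplies the polynomial data.

As in [1], condition (C2) still ranges over the whole complex plane. No claim is made about the numerical stability of Euclid's algorithm. Since Theorem 1 accepts every kernel MVP, any other construction can be used in its place.

## Appendix: Proofs of the Technical Results

**Proof of Theorem 1.** (a) Write $w_i=\mathbf{col}\{x_i,v_i\}$. The equation $\Xi(\lambda)\,\mathbf{col}\{x,v\}=0$ reads

$$
R_i(\lambda)w_i=0\quad(1\le i\le N),\qquad \mathbf{col}\{S_iw_i\}=\Phi\,\mathbf{col}\{T_iw_i\}.\tag{a.1}
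$$

The solutions of the first group are $w_i=W_i(\lambda)c_i$, with $c_i$ uniquely determined by $w_i$. The last equation then becomes $(X(\lambda)-\Phi Y(\lambda))\,\mathbf{col}\{c_i\}=0$. The two null spaces are therefore isomorphic.

(b) Fix $\lambda\in\mathbb C$. By (a), the number $\nu(X(\lambda)-\Phi Y(\lambda))$ does not depend on the bases $W_i(\lambda)$. The columns of $Q_i(\lambda)$ are independent null vectors of $R_i(\lambda)$, so $W_i(\lambda)$ may be chosen to contain them.

With this choice, $\Omega(\lambda)-\Phi\Gamma(\lambda)$ consists of some of the columns of $X(\lambda)-\Phi Y(\lambda)$. By (4), it consists of all of them when $\lambda\notin\Lambda$. Hence FCR of $\Xi$ on $\mathbb C$ implies (C2), and (C2) implies FCR of $\Xi$ on $\mathbb C\setminus\Lambda$. By (a), FCR of $\Xi$ on $\Lambda$ is equivalent to (C1). $\Diamond$

**Proof of Corollary 1.** The last equation in (a.1) is equivalent to $v=(I-\Phi A_{zv})^{-1}\Phi A_{zx}x$. Substituting this into the others and using (3) gives

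$$
\nu(\Xi(\lambda))=\nu\big(\mathbf{col}\{\lambda E-A,\,-C\}\big),\qquad\lambda\in\bar{\mathbb C}.\tag{a.2}
$$

Lemma 1 and Theorem 1 now give (ii).

Without the output rows, the right side of (a.2) is $\nu(\lambda E-A)$. The polynomial $\det(\lambda E-A)$ has degree at most $M_x$, so it vanishes at $M_x+1$ distinct points exactly when it vanishes identically. With Theorem 1(a), this gives (i).

Finally, $\det(I-A_{zv}\Phi)=\det(I-\Phi A_{zv})$ and $\Phi(I-A_{zv}\Phi)^{-1}=(I-\Phi A_{zv})^{-1}\Phi$. The replacement (9) therefore preserves well-posedness and turns $(E,A,C)$ into $(E^T,A^T,B^T)$. Lemma 1 gives (iii). $\Diamond$

**Proof of Theorem 2.** Write $w_i=\mathbf{col}\{x_i,\xi_i,v_i,\eta_i\}$, and solve $\Xi_p(\lambda)\,\mathbf{col}\{w_i\}=0$ in two orders.

First solve the rows with $k=1,2$. By well-posedness, they say $\xi_i=\Delta_1(i)x_i$ and $\eta_i=\Delta_2(i)v_i$. By (10), the remaining rows then become $\Xi(\lambda)\,\mathbf{col}\{x,v\}=0$. Hence $\nu(\Xi_p(\lambda))=\nu(\Xi(\lambda))$.

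Alternatively, first solve $R_i^{[0]}(\lambda)w_i=0$. This gives $w_i=W_i^{[0]}(\lambda)c_i$ with $c_i$ unique, and the remaining rows become $\Pi(\lambda)\,\mathbf{col}\{c_i\}=0$. Hence $\nu(\Xi_p(\lambda))=\nu(\Pi(\lambda))$.

For $\lambda\in\mathbb C\setminus\Lambda^{[0]}$, the matrix $\Pi(\lambda)$ has no columns and so is of FCR. This proves the last claim. $\Diamond$

**Proof of Corollary 2.** Apply the preceding proof to subsystem $i$ alone, leaving out the connection equation ($k=3$). It shows that $R_i(\lambda)$ and the matrix (13) have null spaces of equal dimension. Since (13) has $\nu(R_i^{[0]}(\lambda))$ columns, FNCR of $R_i^{[0]}$ implies FNCR of $R_i$.

The variable $\lambda$ occurs in at most $M_x$ columns of $\mathbf{diag}\{R_i(\lambda)\}$, so every minor has degree at most $M_x$. This pencil is therefore of FNCR exactly when it is of FCR at some point of $\Lambda_o$. By the first paragraph, that is the stated condition on (13). $\Diamond$

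## References

[1] T. Zhou, "Regularity/controllability/observability of an NDS with descriptor form subsystems and generalized LFTs," arXiv:1903.06018, 2019.

[2] T. Zhou, "On the controllability and observability of networked dynamic systems," *Automatica*, vol. 52, 2015.

[3] Y. Zhang and T. Zhou, "A reinvestigation on the controllability and observability of networked dynamic systems," *Proc. 34th Chinese Control Conference*, 2015.

[4] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479, 2018.

[5] T. Zhou and Y. Zhou, "Affine dependence of network observability/controllability on its subsystem parameters and connections," arXiv:1902.04440, 2019.

[6] T. Zhou, "Constructibility of a causal/impulse free NDS using descriptor form subsystems," arXiv:2004.12282, 2020.

[7] P. A. Fuhrmann and U. Helmke, "Reachability, observability and strict equivalence of networks of linear systems," *Mathematics of Control, Signals, and Systems*, vol. 25, 2013.

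[8] J. Trumpf and H. L. Trentelman, "Controllability and stabilizability of networks of linear systems," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[9] S. Hecker and A. Varga, "Generalized LFT-based representation of parametric uncertain models," *European Journal of Control*, vol. 10, 2004.

[10] L. Dai, *Singular Control Systems*, Springer, 1989.

[11] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[12] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM Journal on Control*, vol. 13, 1975.

[13] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*, Springer, 1998.
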